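\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\usepackage[hypertexnames=false]{hyperref}

\DeclareMathOperator{\st}{\,s.t.}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}

\newcommand{\sigp}[1]{\Sigma^{\text P}_{#1}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\U}{{\mathcal{U}}}

\begin{document}

\title{A Conditional Trichotomy for Robust Bilevel Combinatorial Optimization With Product-Closed Followers and Low-Dimensional Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We study robust bilevel problems in which a binary leader selects a face of the follower's polytope and the follower's objective lies in the convex hull of a fixed number of scenarios. We classify all tractable classes of 0/1-polytopes that are closed under Cartesian powers. The only relevant quantity is the maximum number of linear pieces of the follower's parametric value function on inputs of length~$L$. If it is polynomially bounded, the robust problem is in NP. If it is at least~$2^{L^{\Omega(1)}}$, the problem is $\sigp2$-complete under non-uniform reductions. In all other cases it is neither in NP nor $\sigp2$-hard, assuming a non-uniform nondeterministic exponential time hypothesis. A shortest path follower with two scenarios is such an intermediate case. For two scenarios, the criterion for $\sigp2$-hardness extends to all classes of bounded linear programs that are closed under powers.
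\end{abstract}

\section{Introduction}

A leader who has to anticipate the reaction of a follower rarely knows exactly what he is optimizing. In robust bilevel optimization, she is given an \emph{uncertainty set}~$\U$ of candidates for his objective, and each of her decisions is judged by its worst outcome. With binary leader's variables and linear objectives, she has to solve
\begin{equation}\label{eq:R}\tag{R}
\begin{aligned}
  \max_x~ & \min_{c\in\U}~d^\top y_c\\
  \st~ & x\in\{0,1\}^p\\
  & y_c\in\arg\max\,\{c^\top y\mid y\in Y(x)\}\;,
\end{aligned}
\end{equation}
where each~$Y(x)$ is a non-empty polytope. The inner minimum is the \emph{adversary's problem}
\begin{equation}\label{eq:A}\tag{A}
  \val(x)=\min_{c\in\U}~d^\top y_c\;.
\end{equation}
The follower may break ties for or against the leader. All our results hold in both settings, the \emph{optimistic} and the \emph{pessimistic} one. As decision problems with a threshold~$\vartheta$, problem~\eqref{eq:A} asks whether~$\val(x)<\vartheta$ for a given~$x$, and~\eqref{eq:R} asks whether~$\val(x)\ge\vartheta$ for some~$x$.

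Buchheim, Henke, and Hommelsheim~\cite{bhh} showed that convexity of~$\U$ can be expensive here. If~$\U$ is an explicit list of scenarios, then~\eqref{eq:A} is tractable and~\eqref{eq:R} belongs to NP. If the list is replaced by its convex hull, then~\eqref{eq:A} can become NP-hard and~\eqref{eq:R} can become $\sigp2$-hard. Their reduction uses an unbounded number of scenarios and a linear program built from a Boolean formula. It does not tell a leader whether the convex hull hurts if her follower computes a spanning tree, a shortest path, a matching, or a minimum cut. We address this question for all such followers at once, for
\[
  \U=\conv\{c_1,\dots,c_k\}\quad\text{with~$k\ge2$ fixed.}
\]

A \emph{class of combinatorial followers} is a set of encoded non-empty polytopes~$P\subseteq\R^n$ with vertices in~$\{0,1\}^n$, such that an optimal vertex for any rational objective can be found in polynomial time. We assume that~$n$ is at most the encoding length. A \emph{class of linear followers} is a set of non-empty rational polytopes given by inequality systems. A class is \emph{product-closed} if it contains, along with~$P$, every power~$P^t=P\times\dots\times P$, with an encoding computable in time polynomial in~$t$ and the length of~$P$. For the problems named above, this amounts to taking disjoint copies of a graph or gluing copies at single nodes.

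The leader acts by selecting a face~$Y(x)$ of~$P$. Formally, the input lists valid inequalities~$a^\top y\le\beta$ for~$P$, each with a literal~$\ell(x)\in\{x_i,1-x_i\}$, and equality is imposed whenever~$\ell(x)=1$. This is a dependence of the right hand side on~$x$ as in~\cite{bhh}, namely $\beta-a^\top y\le M(1-\ell(x))$ for large~$M$. For combinatorial followers, our lower bounds only need that she can \emph{delete} elements, i.e., impose~$y_e=0$.

Let~$\Delta=\{\lambda\in\R^{k-1}_{\ge0}\mid\sum_j\lambda_j\le1\}$ and~$c(\lambda)=c_1+\sum_j\lambda_j(c_{j+1}-c_1)$. The function
\[
  \varphi\colon\Delta\to\R,\qquad\varphi(\lambda)=\max_{y\in P}~c(\lambda)^\top y
\]
is convex and piecewise linear. Its \emph{pieces} are the maximal full-dimensional polytopes on which it is affine. The \emph{parametric complexity}~$\sigma_k(L)$ of a class is the largest number of pieces over all~$(P,c_1,\dots,c_k)$ of total encoding length at most~$L$.

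The adversary can solve his problem by enumerating the pieces. A large number of pieces, however, would seem to say something only about this one algorithm. Our main result is that it is an obstacle to every algorithm. We show that \emph{any} 0/1-polytope in~$\R^n$ with~$N$ pieces can simulate~$\Omega(\log N)-O(\log n)$ universally quantified Boolean variables (Theorem~\ref{thm:reduction}). The reduction is unconditional. It uses independent copies of the polytope and a polynomial amount of advice, and it adds no constraints linking the copies.

This leads to a trichotomy for all product-closed classes of combinatorial followers (Theorem~\ref{thm:trichotomy}). If~$\sigma_k$ is polynomially bounded, then~\eqref{eq:A} is tractable and~\eqref{eq:R} is in NP, as for discrete uncertainty. If~$\sigma_k(L)\ge2^{L^{\Omega(1)}}$, the two problems are NP-complete and $\sigp2$-complete, respectively, under non-uniform reductions. Otherwise both lie strictly between these extremes, under non-uniform exponential time hypotheses stated in Section~\ref{sec:comb}. With two scenarios, the three cases are realized by spanning trees, shortest paths, and minimum $s$-$t$-cuts. In particular, uncertainty can raise the complexity of a natural bilevel problem by less than a full level of the polynomial hierarchy. For~$k=2$, we further show that the exponent of enumeration is optimal for every such class outside the first case, assuming a non-uniform strong exponential time hypothesis (Theorem~\ref{thm:seth}). Also for~$k=2$, we extend the criterion for $\sigp2$-hardness to all product-closed classes of linear followers (Theorem~\ref{thm:linear}).

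Robust bilevel problems have been analyzed for individual followers, such as continuous knapsack~\cite{bh} and selection~\cite{henke}. The general frameworks of~\cite{gw,gow} lift the hardness of a nominal problem to the second level, whereas our followers are tractable. For bilevel linear programs, Sugishita and Carvalho~\cite{sc} proved NP-hardness with a single upper-level variable. The work closest to ours is by Disser and Skutella~\cite{ds}, who showed that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc. This is an adversary's problem with two scenarios. They compare two slightly perturbed copies of a counting network, and we borrow the idea of comparing perturbed copies. Their network is designed for the purpose, and their copies are linked by an additional arc. In contrast, we know nothing about the polytope except its number of pieces, which may be barely superpolynomial.

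Mulmuley~\cite{mulmuley} turned parametric complexity into lower bounds in a restricted model of parallel computation. Embedding a hard problem non-uniformly into an arbitrary large set family is an idea known from mechanism design~\cite{pss}, and our use of random linear maps is in the spirit of~\cite{vv}. We are not aware of an earlier result that derives computational hardness from the number of pieces alone.

\section{Enumerating the pieces}

We call a rational number or vector \emph{short} if its encoding length is bounded by a suitable fixed polynomial in the input length. All polynomials may depend on~$k$. We use the standard size estimates for linear systems and linear programs~\cite{schrijver}. In particular, the vertices of~$P$ are short, so that lexicographic optimization reduces to optimizing one weighted objective.

The faces of the pieces, including the pieces themselves, are called \emph{cells}. We need two facts about them. First, the set of optimal solutions is constant on the relative interior of a cell. Indeed, for each~$y\in P$, the function~$\varphi(\lambda)-c(\lambda)^\top y$ is affine and non-negative on the cell. Second, the relative interior of each cell contains a short point. For this, note that the vertices of a cell solve linear systems with short coefficients, and take the average of a maximal affinely independent set of them.

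The following algorithm is the method of Eisner and Severance~\cite{es} for~$k=2$; for its extension to fixed~$k$, see~\cite{bm}.

\begin{theorem}\label{thm:upper}
  Fix~$k\ge2$ and a class of combinatorial or linear followers. On inputs of length~$L$, problem~\eqref{eq:A} can be solved in time polynomial in~$L$ and~$\sigma_k(L^{O(1)})$, and~\eqref{eq:R} can be solved nondeterministically within such a bound. Moreover, \eqref{eq:A} belongs to NP and~\eqref{eq:R} belongs to~$\sigp2$.
\end{theorem}

\begin{proof}
  Fix~$x$, and let~$a^\top y\le\beta$ be the sum of the inequalities that are required to be tight. For a sufficiently large short~$M$ and all~$\lambda\in\Delta$, the maximizers of~$c(\lambda)+Ma$ over~$P$ are those of~$c(\lambda)$ over~$Y(x)$. At the cost of a polynomial increase in length, we may thus assume~$Y(x)=P$. Let~$N$ be the number of pieces.

  For~$\lambda\in\Delta$, let~$y(\lambda)$ be a vertex that lexicographically maximizes the objectives~$c(\lambda),c_1,\dots,c_k$. For small~$\varepsilon>0$, the lexicographic maximizers are exactly the maximizers of~$c(\lambda)+\sum_j\varepsilon^jc_j$. This vector is a positive multiple of~$c(\lambda')$ for an interior point~$\lambda'$ of~$\Delta$. All these maximizers define the same affine function on~$\Delta$, so~$y(\lambda)$ is optimal on an entire piece.

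  Start with~$W=\{y(0)\}$, and let~$\psi(\lambda)=\max_{y\in W}c(\lambda)^\top y$. As long as some vertex~$\lambda$ of a piece of~$\psi$ satisfies~$\psi(\lambda)<\varphi(\lambda)$, add~$y(\lambda)$ to~$W$. Every step finds a new piece of~$\varphi$, so there are at most~$N$ steps. At the end, $\psi\le\varphi$ holds with equality at all vertices of all pieces of~$\psi$, and convexity of~$\varphi$ gives~$\psi=\varphi$. As the dimension is fixed, the cells can be listed in time polynomial in~$N$ and~$L$. For a short point~$\lambda$ in the relative interior of each cell, we optimize~$c(\lambda)$ and then~$d$ or~$-d$ lexicographically. The smallest leader's value found is~$\val(x)$.

  For~\eqref{eq:R}, we guess~$x$ first. Finally, a short~$\lambda$ certifies~$\val(x)<\vartheta$, which proves the last statement.
\end{proof}

For~$k=2$, only~$O(N)$ follower's problems have to be solved~\cite{es}, and the running time is~$N\cdot L^{O(1)}$.

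\section{Combinatorial followers}\label{sec:comb}

Our reduction stores information in the boundaries between the pieces. At such a boundary, the follower is indifferent between two vertices~$y$ and~$y'$. If a small vector~$r$ is added to his objective, his choice reveals the sign of~$r^\top(y-y')$. Independent copies of the follower can therefore evaluate many linear forms in the same vector~$y-y'$, which the adversary selects through~$\lambda$. A linear hash function will turn this vector into a truth assignment.

We first remove degeneracies. Given an affine map~$w\colon\Delta\to\R^n$, we call a vertex of~$P$ \emph{relevant} at~$\lambda$ if its value under~$w(\lambda)$ is at most~$1$ below the optimum.

\begin{lemma}\label{lem:normal}
  Fix~$k\ge2$. Let~$P$ be the polytope of a combinatorial or linear follower, and let~$c_1,\dots,c_k$ induce~$N$ pieces. One can compute in polynomial time a rational affine map~$w\colon\Delta\to\R^n$ with the following properties.
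  \begin{itemize}
  \item[(a)] For every~$\lambda\in\Delta$, the relevant vertices lie in a common face of~$P$ of dimension at most~$k-1$.
  \item[(b)] There is a set~$G$ of at least~$N^{1/(k-1)}-1$ non-zero, pairwise non-parallel vectors such that, for each~$g\in G$, there is a~$\lambda_g\in\Delta$ at which exactly two vertices~$y,y'$ are relevant, both are optimal, and~$g=y-y'$.
  \item[(c)] If~$k=2$, at most~$|G|+3$ vertices are relevant anywhere in~$\Delta$.
  \end{itemize}
\end{lemma}

\begin{proof}
  After scaling, we have~$c(\lambda)=c_1+H\lambda$ with integral~$c_1$ and~$H$. By Cramer's rule, there is a short integer~$T\ge2$ with the following property: if a linear space spanned by differences of vertices contains some~$g\ne0$ with~$H^\top g=0$, then it contains an integral such~$g$ with~$\|g\|_\infty<T$. For an integer~$M\ge T^n$, put
  \[
    \gamma=(1,T,\dots,T^{n-1})^\top,\qquad\tilde w(\lambda)=Mc(\lambda)+\gamma\;.
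  \]
  Each integral vector~$g$ as above satisfies~$0<|\gamma^\top g|<T^n$, and hence~$\tilde w(\lambda)^\top g=Mc_1^\top g+\gamma^\top g\neq0$ for all~$\lambda$.

  Let~$F(\lambda)$ be the optimal face of~$P$ for~$\tilde w(\lambda)$. Its direction space is spanned by differences of vertices and is orthogonal to~$\tilde w(\lambda)$. Thus~$H^\top$ is injective on this space. Now let~$\lambda$ lie in the relative interior of a $j$-dimensional cell for~$\tilde w$. Since the optimal face is constant there, $H^\top$ maps its direction space to vectors orthogonal to the cell. We obtain
  \begin{equation}\label{eq:dim}
    \dim F(\lambda)\le k-1-j\;.
  \end{equation}
  In particular, each piece for~$\tilde w$ has a unique optimal vertex in its interior.

  Every original piece has a short interior point~$\lambda$. For a sufficiently large short~$M$, all vertices optimal for~$\tilde w(\lambda)$ at such a point are optimal for~$c(\lambda)$ as well. Hence the vertex of any new piece containing~$\lambda$ defines the affine function of the original piece. Different original pieces thus give different new pieces, so that~$\tilde w$ has~$N'\ge N$ pieces.

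  Consider a $(k-2)$-dimensional cell shared by two new pieces, with optimal vertices~$y$ and~$y'$. By~\eqref{eq:dim}, these are the only optimal vertices on its relative interior. The cell lies in the hyperplane~$\{\lambda\mid\tilde w(\lambda)^\top(y-y')=0\}$. Select one such cell for each hyperplane that occurs, put~$g=y-y'$ into~$G$, and let~$\lambda_g$ be a short point in the relative interior of the cell. Parallel vectors would give the same hyperplane. The arrangement of the~$|G|$ hyperplanes refines the subdivision into pieces, so~$N'\le(|G|+1)^{k-1}$.

  It remains to scale. For a non-empty set~$S$ of vertices, consider the linear program
  \[
    \min\,\{\delta\mid\lambda\in\Delta,~\tilde w(\lambda)^\top(v-y)\le\delta\text{ for all~$y\in S$ and all vertices~$v$}\}\;.
  \]
  It has~$k$ variables and short coefficients, so its optimal value is short and non-negative. The optimality gaps of all vertices at the points~$\lambda_g$ are short as well. We can therefore compute, from the size bounds alone, a short~$\eta>0$ that is smaller than every positive number of these two kinds. Put~$w=\tilde w/\eta$. Then~(b) holds. If~$S$ is the set of relevant vertices at some~$\lambda$, the linear program has value at most~$\eta$ and hence value~$0$. So~$S\subseteq F(\lambda')$ for some~$\lambda'\in\Delta$, and~(a) follows from~\eqref{eq:dim}. For~$k=2$, the faces~$F(\lambda')$ contain the~$N'=|G|+1$ vertices belonging to the pieces and at most one further vertex for each endpoint of~$\Delta$. This shows~(c).
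\end{proof}

The vectors in~$G$ have entries in~$\{0,\pm1\}$ if~$P$ is a 0/1-polytope, so it is convenient to work over the field~$\F_3$. A \emph{system of arity~$a$} is a conjunction~$\Phi(x,u)$ of constraints on~$x\in\{0,1\}^p$ and~$u\in\F_3^s$. Each constraint is a disjunction of some literals in~$x$ and of one arbitrary \emph{condition} on at most~$a$ entries of~$u$. It is \emph{active} for~$x$ if all its literals are false. A 3-CNF formula in~$x$ and~$s$ further Boolean variables becomes a system of arity~$3$ if we read~$u_i\ne0$ as true.

\begin{lemma}\label{lem:gadget}
  Fix~$k\ge2$ and~$a\ge1$, and put~$q=4^{k-2}$. Let~$P$ belong to a product-closed class of combinatorial followers, and let~$w$ and~$G$ be as in Lemma~\ref{lem:normal}. Let~$e$ be a coordinate that is not constant on~$P$, let~$G_e=\{g\in G\cup-G\mid g_e=1\}$, and let~$Q\in\{0,\pm1\}^{s\times n}$.

  From~$P,w,e,Q$ and a system~$\Phi$ of arity~$a$, one can construct in polynomial time an instance of~\eqref{eq:R} with~$k$ scenarios on a power of~$P$, in which~$d$ has entries in~$\{0,\pm1\}$ and the leader only deletes elements. For every~$x$ and regardless of how the follower breaks ties, the leader's objective value is non-negative and satisfies the following.
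  \begin{itemize}
  \item[(i)] If~$\Phi(x,Qg\bmod3)$ holds for some~$g\in G_e$, then it is~$0$ for some~$\lambda\in\Delta$.
  \item[(ii)] For each~$\lambda\in\Delta$ there is a list of at most~$q$ vectors~$u\in\F_3^s$, independent of~$x$, such that the value at~$\lambda$ is at least~$1$ unless~$\Phi(x,u)$ holds for one of them.
  \end{itemize}
\end{lemma}

\begin{proof}
  Put~$B=(2n+1)^{aq}$ and~$K=B^{q+1}+1$. Let~$\chi_e$ be the $e$-th unit vector and let~$Q_i$ be the $i$-th row of~$Q$.

  Consider a $q$-tuple of constraints, with repetitions allowed. Let~$u_{i_1},\dots,u_{i_m}$ be the variables in their conditions, so that~$m\le aq$. Define
  \[
    r=\sum_{j=1}^m(2n+1)^{j-1}Q_{i_j}^\top\;.
  \]
  Let~$S$ be the set of all integers~$\sum_j(2n+1)^{j-1}\xi_j$ with~$\xi\in\{-n,\dots,n\}^m$ for which the values~$u_{i_j}=\xi_j\bmod3$ satisfy all~$q$ conditions. Such a representation of an integer is unique. Hence, for all~$g\in\{0,\pm1\}^n$,
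  \begin{equation}\label{eq:decode}
    r^\top g\in S\quad\Longleftrightarrow\quad Qg\bmod3\text{ satisfies all conditions of the tuple.}
  \end{equation}
  Moreover, $\|r\|_1<B/2$ and~$|z|<B/2$ for all~$z\in S$.

  For every tuple and every~$i\in\{0,\dots,q\}$, we build a \emph{test}. It consists of one copy~$y^*$ of~$P$ with the certain follower's objective~$\chi_e$ and, for each~$z\in S$, two copies~$y^{z,-}$ and~$y^{z,+}$ with follower's objectives
  \[
    Kw(\lambda)+B^ir-\big(B^iz-\tfrac13\big)\chi_e\qquad\text{and}\qquad Kw(\lambda)+B^ir-\big(B^iz+\tfrac13\big)\chi_e\;,
  \]
  respectively. The test contributes
  \begin{equation}\label{eq:test}
    y^*_e-\sum_{z\in S}\big(y^{z,-}_e-y^{z,+}_e\big)
  \end{equation}
  to the leader's objective. If any literal of any constraint in the tuple is true, the element~$e$ is deleted in all copies of the test, so that~\eqref{eq:test} vanishes. Otherwise we call the test active. Deleting~$e$ keeps the follower's problem feasible, as~$y_e$ is not constant on~$P$. Since~$a$ and~$q$ are fixed, the number of copies is polynomial. The combined objective is affine in~$\lambda$, so it ranges over the convex hull of its values at the~$k$ vertices of~$\Delta$.

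  The follower optimizes each copy separately. Fix~$\lambda$ and an active test; then~$y^*_e=1$. In the other copies, the objective differs from~$Kw(\lambda)$ by a vector of $\ell_1$-norm at most~$K$, so only relevant vertices can be optimal. Let~$V_0$ and~$V_1$ be the sets of relevant vertices with~$y_e=0$ and~$y_e=1$. If one of them is empty, \eqref{eq:test} equals~$1$. Otherwise, put
  \[
    \tau=\max_{v\in V_1}\,(Kw(\lambda)+B^ir)^\top v-\max_{v'\in V_0}\,(Kw(\lambda)+B^ir)^\top v'\;.
  \]
  A copy in which the amount~$\pi=B^iz\mp\frac13$ is charged for~$e$ has~$y_e=1$ if~$\pi<\tau$ and~$y_e=0$ if~$\pi>\tau$. Thus~$y^{z,-}_e-y^{z,+}_e$ always lies in~$[0,1]$. It equals~$1$ if~$\tau=B^iz$, and it vanishes if~$|\tau-B^iz|>\frac13$. At most one term of the sum is therefore non-zero. We conclude that~\eqref{eq:test} is non-negative, that it is~$0$ if~$\tau\in B^iS$, and that it is~$1$ if~$\tau$ has distance more than~$\frac13$ from~$B^iS$.

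  To prove~(i), take the point~$\lambda$ that Lemma~\ref{lem:normal}(b) provides for~$g$ or~$-g$. Then~$V_1=\{v\}$ and~$V_0=\{v'\}$ with~$v-v'=g$ and~$w(\lambda)^\top g=0$. Every active test has~$\tau=B^ir^\top g$, which lies in~$B^iS$ by~\eqref{eq:decode}. Hence all tests contribute~$0$.

  For~(ii), suppose first that~$V_0$ or~$V_1$ is empty, and take the list~$\{0\}$. If~$\Phi(x,0)$ fails, some constraint is active. Repeating it~$q$ times gives an active test, which contributes~$1$.

  Otherwise, let the list consist of the vectors~$Q(v-v')\bmod3$ for~$(v,v')\in V_1\times V_0$. An affine space of dimension~$k-1$ contains at most~$2^{k-1}$ binary points. By Lemma~\ref{lem:normal}(a), there are thus at most~$q$ such pairs. Assume that no vector in the list satisfies~$\Phi(x,\cdot)$. For each pair, choose an active constraint whose condition is violated by its vector, and fill these constraints up to a $q$-tuple by repetition. The~$q+1$ tests of this tuple are active. Suppose that all of them contribute less than~$1$. Then for each~$i\in\{0,\dots,q\}$ there are~$z_i\in S$ and a pair~$(v,v')$, attaining the two maxima in~$\tau$, with
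  \[
    \big|Kw(\lambda)^\top(v-v')-B^i\big(z_i-r^\top(v-v')\big)\big|\le\tfrac13\;.
  \]
  Two exponents~$i<i'$ share the same pair. Put~$\rho=r^\top(v-v')$ for this pair. The integers~$B^i(z_i-\rho)$ and~$B^{i'}(z_{i'}-\rho)$ differ by at most~$\frac23$ and are therefore equal. Hence~$B$ divides~$z_i-\rho$. As~$|z_i-\rho|<B$, we get~$\rho=z_i\in S$. By~\eqref{eq:decode}, the vector~$Q(v-v')\bmod3$ satisfies all conditions of the tuple, contrary to its construction. So some test contributes~$1$.
\end{proof}

It remains to choose~$Q$ such that the adversary can produce every assignment.

\begin{theorem}\label{thm:reduction}
  Fix~$k\ge2$ and a product-closed class of combinatorial followers. Suppose that a polytope~$P\subseteq\R^n$ in the class and scenarios~$c_1,\dots,c_k$ induce at least~$(2n\cdot9^s)^{k-1}$ pieces. Then there are a coordinate~$e$ and a matrix~$Q\in\{0,\pm1\}^{s\times n}$ for which the following holds. Given~$P,c_1,\dots,c_k,e,Q$ and any 3-CNF formula~$f(x,u)$ with~$s$ variables~$u$, one can construct in polynomial time an instance of~\eqref{eq:R} with~$k$ scenarios on a power of~$P$ such that, for all~$x$,
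  \[
    \val(x)=0\text{ if~$f(x,\cdot)$ is satisfiable,}\qquad\val(x)\ge1\text{ otherwise.}
  \]
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:normal} yields~$|G|>n\cdot9^s$. Each vector in~$G$ has a non-zero entry, so some coordinate~$e$ satisfies~$|G_e|\ge|G|/n>9^s$. Distinct vectors in~$G_e$ remain distinct modulo~$3$ and have~$g_e=1$. They are thus pairwise linearly independent over~$\F_3$. For a uniformly random~$Q$, the vectors~$Qg\bmod3$ with~$g\in G_e$ are therefore uniform and pairwise independent. For fixed~$u\in\F_3^s$, the number of~$g$ mapped to~$u$ has mean~$|G_e|/3^s$ and variance at most its mean. Chebyshev's inequality gives
  \begin{equation}\label{eq:hash}
    \Pr\,[\,Qg\bmod3\ne u\text{ for all }g\in G_e\,]\le\frac{3^s}{|G_e|}\;.
  \end{equation}
  The sum of these probabilities over all~$u$ is less than~$1$. Hence some~$Q$ maps~$G_e$ onto~$\F_3^s$, and the claim follows from Lemma~\ref{lem:gadget}.
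\end{proof}

For an arbitrary class, there need not be an efficient way to find instances with many pieces. We therefore use \emph{non-uniform reductions}, i.e., many-one reductions computed by circuits of polynomial size. For the same reason, we need the exponential time hypothesis~\cite{ip} and its nondeterministic variant (compare~\cite{carmosino}) in the following non-uniform forms, which are stronger than the usual ones.

\medskip

(H) There is a~$\delta>0$ such that, for all large~$s$, every circuit deciding satisfiability of 3-CNF formulas in~$s$ variables has size at least~$2^{\delta s}$.

\medskip

(H$'$) There is a~$\delta>0$ such that, for all large~$s$, every nondeterministic circuit accepting exactly the unsatisfiable 3-CNF formulas in~$s$ variables has size at least~$2^{\delta s}$.

\medskip

We say that~$\sigma_k$ is \emph{exponential} if~$\sigma_k(L)\ge2^{L^\varepsilon}$ for some~$\varepsilon>0$ and all large~$L$.

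\begin{theorem}\label{thm:trichotomy}
  Fix~$k\ge2$ and a product-closed class of combinatorial followers.
  \begin{itemize}
  \item[(a)] If~$\sigma_k$ is polynomially bounded, then~\eqref{eq:A} is solvable in polynomial time and~\eqref{eq:R} belongs to NP.
  \item[(b)] If~$\sigma_k$ is exponential, then~\eqref{eq:A} is NP-complete and~\eqref{eq:R} is $\sigp2$-complete under non-uniform reductions.
  \item[(c)] In all other cases, (H) implies that~\eqref{eq:A} is neither solvable in polynomial time nor NP-hard, and~(H$'$) implies that~\eqref{eq:R} is neither in NP nor $\sigp2$-hard. Hardness is excluded even under non-uniform reductions.
  \end{itemize}
\end{theorem}

\begin{proof}
  Part~(a) and the memberships in~(b) follow from Theorem~\ref{thm:upper}. Put
  \[
    s(L)=\Big\lfloor\log_9\frac{\sigma_k(L)^{1/(k-1)}}{2L}\Big\rfloor\;.
  \]
  We have~$s(L)\le L$, since~$\sigma_k(L)\le2^L$. Whenever~$s(L)\ge1$, we apply Theorem~\ref{thm:reduction} to an instance attaining~$\sigma_k(L)$. This instance, together with~$e$ and~$Q$, is advice of length~$L^{O(1)}$ that serves for all formulas with at most~$s(L)$ variables~$u$. We use the threshold~$\vartheta=1$.

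  In case~(b), we have~$s(L)\ge L^{\Omega(1)}$ for large~$L$, so any formula~$f$ can be handled with some~$L$ polynomial in its length. The resulting instance of~\eqref{eq:R} is a yes-instance if and only if there is an~$x$ such that~$f(x,u)$ is false for all~$u$. This question is $\sigp2$-complete for 3-CNF formulas~\cite{stockmeyer}. For~$p=0$, we obtain a reduction from satisfiability to~\eqref{eq:A} and from unsatisfiability to~\eqref{eq:R}.

  In case~(c), the ratio~$s(L)/\log L$ is unbounded from above. If~\eqref{eq:A} were solvable in polynomial time, the reduction with~$p=0$ would give circuits of size~$L^b$ for satisfiability in~$s(L)$ variables, with~$b$ independent of~$L$. But~$L^b<2^{\delta s(L)}$ for infinitely many~$L$, contradicting~(H). In the same way, membership of~\eqref{eq:R} in NP contradicts~(H$'$).

  Finally, suppose that~\eqref{eq:A} is NP-hard. A 3-CNF formula in~$s$ variables can be described by~$O(s^3)$ bits. By Theorem~\ref{thm:upper}, its satisfiability is then decided by circuits of size polynomial in~$s$ and~$\sigma_k(s^b)$, for some constant~$b$. Now~(H) gives~$\sigma_k(s^b)\ge2^{\Omega(s)}$ for all large~$s$. As~$\sigma_k$ is non-decreasing, it is exponential, so we are not in case~(c). If~\eqref{eq:R} is $\sigp2$-hard, then unsatisfiability reduces to it, and the same argument applies with~(H$'$).
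\end{proof}

Note that~\eqref{eq:R} is NP-hard even without uncertainty, as soon as the class contains a polytope~$P$ with a non-constant coordinate~$e$. Given a digraph, take one copy of~$P$ for each arc~$(i,j)$, let both players maximize~$y_e$ in it, and delete~$e$ if~$x_i=0$ or~$x_j=1$. Then~$\val(x)$ is the size of the directed cut defined by~$x$.

We now apply Theorem~\ref{thm:trichotomy} to classical followers. We treat minimum $s$-$t$-cuts in the form of the maximum weight closure problem, which allows weights of both signs. Recall that a \emph{closure} in a digraph is a set of nodes without outgoing arcs.

\begin{corollary}\label{cor:examples}
  Let~$\U$ be the convex hull of two scenarios.
  \begin{itemize}
  \item[(a)] For spanning trees, \eqref{eq:A} is solvable in polynomial time and~\eqref{eq:R} is NP-complete.
  \item[(b)] For source-sink paths in acyclic digraphs, and also in planar acyclic digraphs, \eqref{eq:A} is solvable in time~$L^{O(\log L)}$, but not in time~$L^{o(\log L)}$ under~(H). Problem~\eqref{eq:R} is NP-hard, and under~(H$'$) it is neither in NP nor $\sigp2$-hard.
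  \item[(c)] For bipartite perfect matchings, \eqref{eq:A} is not solvable in time~$L^{o(\log L)}$ under~(H), and~\eqref{eq:R} is not in NP under~(H$'$).
  \item[(d)] For closures, \eqref{eq:A} is NP-complete and~\eqref{eq:R} is $\sigp2$-complete under non-uniform reductions.
  \end{itemize}
\end{corollary}

\begin{proof}
  All these classes are product-closed. An optimal spanning tree is determined by the order of the edge weights, which changes~$O(n^2)$ times. This gives~(a).

  The parametric shortest path problem on an acyclic digraph with~$\nu$ nodes has at most~$\nu^{\log\nu+O(1)}$ pieces~\cite{gusfield}. It can have~$\nu^{\Omega(\log\nu)}$ pieces~\cite{carstensen-thesis}, even with coefficients of~$O(\log^3\nu)$ bits~\cite{ms} and on planar graphs~\cite[Theorem~1]{gr}. All breakpoints lie in an interval with short endpoints, so~$\sigma_2(L)=L^{\Theta(\log L)}$ and~$s(L)=\Theta(\log^2L)$. An algorithm for~\eqref{eq:A} with running time~$L^{o(\log L)}$ would thus give circuits of size~$2^{o(s)}$ for satisfiability. The rest of~(b) follows from Theorems~\ref{thm:upper} and~\ref{thm:trichotomy}.

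  For~(c), take a left copy of each node except the sink and a right copy of each node except the source. Join them according to the arcs, and join the two copies of each inner node by an edge of weight~$0$. As the digraph is acyclic, perfect matchings correspond to source-sink paths. Hence~$\sigma_2(L)\ge L^{\Omega(\log L)}$, and the same lower bounds apply.

  Exponentially many pieces for cuts were found by Carstensen~\cite{carstensen}. We include a construction in order to exhibit short coefficients. Put~$\varepsilon=2^{-m-2}$ and maximize~$\sum_{j=1}^m\varepsilon^j(u_j\alpha_j+v_j\beta_j)$ over~$u,v\in\{0,1\}^m$, where
  \[
    \alpha_j=\lambda-2^{-j}-\sum_{i<j}2^{-i}(1-v_i),\qquad\beta_j=2^{-j}+\sum_{i<j}2^{-i}u_i-\lambda\;.
  \]
  All products of two variables have positive coefficients. Representing each by a node with arcs to its two factors gives a closure problem. Let~$\lambda\in(0,1)$ be an odd multiple of~$2^{-m-1}$, so that always~$|\alpha_j|,|\beta_j|\ge2\varepsilon$. Flipping~$u_j$ or~$v_j$ changes the $j$-th summand by at least~$2\varepsilon^{j+1}$ and all later summands by at most~$\varepsilon^{j+1}$ in total. In an optimum, we thus have~$u_j=1$ exactly if~$\alpha_j>0$, and~$v_j=1$ exactly if~$\beta_j>0$. By induction, $u_j=1-v_j$ is the $j$-th binary digit of~$\lambda$. These~$2^m$ different unique optima give~$2^m$ pieces, proving~(d).
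\end{proof}

For two scenarios, Lemma~\ref{lem:gadget} also determines the exponent in the running time~$N\cdot L^{O(1)}$ of enumeration. Here we need the strong exponential time hypothesis in non-uniform form.

\medskip

(H$''$) For each~$\varepsilon>0$ there is an~$a_0$ such that, for all large~$s$, every circuit deciding satisfiability of $a_0$-CNF formulas in~$s$ variables has size at least~$2^{(1-\varepsilon)s}$.

\begin{theorem}\label{thm:seth}
  Let~$k=2$, and consider a product-closed class of combinatorial followers for which~$\sigma_2$ is not polynomially bounded. Under~(H$''$), there is no~$\varepsilon>0$ such that~\eqref{eq:A} can be solved in time~$N^{1-\varepsilon}L^{O(1)}$, where~$N$ is the number of pieces for the given polytope~$Y(x)$ and the given scenarios.
\end{theorem}

\begin{proof}
  Suppose that such an algorithm exists, with~$\varepsilon<1$, and fix an arity~$a$. For every~$j$ there are arbitrarily large~$L$ with~$\sigma_2(L)\ge L^j$. Apply Lemma~\ref{lem:normal} to a corresponding instance, put~$s=\lfloor\log_3(|G|/(2n))\rfloor$, and choose~$e$ with~$|G_e|\ge2\cdot3^s$. By~\eqref{eq:hash}, a random matrix misses a given~$u$ with probability at most~$\frac12$. Since~$3^s2^{-2s}<1$, there are~$2s$ matrices whose images of~$G_e$ together cover~$\F_3^s$.

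  A system of arity~$a$ with~$p=0$ is then satisfiable if and only if one of the~$2s$ instances from Lemma~\ref{lem:gadget} has value~$0$. After removing repeated constraints, each instance has length~$L^{O(1)}$, with an exponent independent of~$j$. By Lemma~\ref{lem:normal}(c), each of its copies of~$P$ has at most~$|G|+3$ pieces. The instance therefore has at most~$3^sL^{O(1)}$ pieces. We obtain circuits of size~$3^{(1-\varepsilon)s}L^{O(1)}$, which is at most~$3^{(1-\varepsilon/2)s}$ for large~$j$ and~$L$.

  A block of~$b$ ternary variables can encode~$\lfloor b\log_23\rfloor$ Boolean variables. For a constant~$b$ depending only on~$\varepsilon$ and for large~$s$, we can thus encode~$s'\ge(1-\varepsilon/4)s\log_23$ of them. An $a_0$-CNF formula becomes a system of arity~$a=a_0b$. For every~$a_0$ and infinitely many~$s'$, this gives circuits of size at most~$2^{(1-\varepsilon/4)s'}$, contradicting~(H$''$).
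\end{proof}

\begin{remark}
  If instances with many pieces can be constructed in polynomial time, the reduction to~\eqref{eq:A} needs no advice. We try every non-constant coordinate~$e$ and draw~$Q$ at random. By Lemma~\ref{lem:gadget}(ii), an unsatisfiable formula is never accepted. By~\eqref{eq:hash}, a satisfiable one is accepted with probability at least~$\frac23$. The construction in~\cite{gr} is explicit, so the lower bounds for~\eqref{eq:A} in Corollary~\ref{cor:examples}(b) and~(c) also hold under the usual randomized exponential time hypothesis.
\end{remark}

\begin{remark}
  For methods that replace~$\U$ by a finite subset, such as scenario generation, no hypothesis is needed. In Theorem~\ref{thm:reduction}, let~$p=s$ and let~$f$ express~$x=u$. The optimal value of~\eqref{eq:R} is then~$0$. By Lemma~\ref{lem:gadget}(ii), each single scenario gives a value below~$1$ to at most~$q$ decisions~$x$. Every subset of~$\U$ with fewer than~$2^s/q$ elements therefore yields an optimal value of at least~$1$.
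\end{remark}

\section{Linear followers}

The edge directions of a general polytope can have exponentially many different entries, so a linear form can no longer be read off by polynomially many copies. We can still test whether a linear form vanishes. For two scenarios this suffices, at the cost of a logarithmic factor in the number of variables.

\begin{theorem}\label{thm:linear}
  Let~$k=2$ and fix a product-closed class of linear followers.
  \begin{itemize}
  \item[(a)] If~$\sigma_2$ is exponential, then~\eqref{eq:A} is NP-complete and~\eqref{eq:R} is $\sigp2$-complete under non-uniform reductions. Otherwise, \eqref{eq:A} is not NP-hard under~(H), and~\eqref{eq:R} is not $\sigp2$-hard under~(H$'$).
  \item[(b)] If~$\sigma_2(L)$ is not bounded by~$L^{O(\log L)}$, then~\eqref{eq:A} is not solvable in polynomial time under~(H), and~\eqref{eq:R} is not in NP under~(H$'$).
  \end{itemize}
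\end{theorem}

\begin{proof}
  Let~$P=\{y\in\R^n\mid a_i^\top y\le\beta_i,~i=1,\dots,m\}$ and two scenarios induce at least~$(m+1)^s$ pieces, where~$s\ge1$. With polynomial advice, we transform any 3-CNF formula~$f(x,u)$ with~$s$ variables~$u$ into an instance on a power of~$P$ such that~$\val(x)<0$ if and only if~$f(x,\cdot)$ is satisfiable. Both claims then follow as in the proof of Theorem~\ref{thm:trichotomy}, with~$\vartheta=0$ and~$s(L)=\lfloor\log\sigma_2(L)/\log(L+1)\rfloor$.

  Take~$w$ and~$G$ from Lemma~\ref{lem:normal}. Each~$g\in G$ is the direction of an edge of~$P$. The inequalities tight on this edge have rank~$n-1$, so the set~$Z(g)=\{i\mid a_i^\top g=0\}$ determines~$g$ up to scaling. The sets~$Z(g)$ are thus distinct, and their number exceeds~$(m+1)^{s-1}\ge\sum_{i<s}\binom mi$. By the Sauer--Shelah lemma~\cite{sauer}, there is a set~$J$ of~$s$ indices such that every subset of~$J$ equals~$Z(g)\cap J$ for some~$g\in G$. We include~$J$ in the advice and index the variables~$u$ by~$J$. Any vector~$g$ defines an assignment~$u(g)$, with~$u_i(g)=1$ if and only if~$a_i^\top g=0$. Every assignment arises from some~$g\in G$.

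  For a sufficiently large short~$T$, the vector~$h=(1,T,\dots,T^{n-1})^\top$ takes distinct values on distinct vertices. For a difference~$g$ of two distinct vertices, put~$\hat g=g/h^\top g$; these vectors are short. For~$I=\{i_1,\dots,i_l\}\subseteq J$ with~$0\le l\le3$, define~$r_I=\sum_{j=1}^lT_1^{\,j}a_{i_j}$. If the short integer~$T_1$ is large enough, then for all such~$g$,
  \[
    r_I^\top\hat g=0\text{ if }\prod_{i\in I}u_i(g)=1,\qquad|r_I^\top\hat g|>3\text{ otherwise.}
  \]
  Let~$\rho^*$ be short and larger than all numbers~$2+|r_I^\top\hat g|$.

  A \emph{window}~$W(r,\rho)$ consists of two copies~$y^\pm$ of~$P$ with follower's objectives~$Kw(\lambda)+r\pm\rho h$, and its value is~$h^\top(y^+-y^-)$. We choose a short~$K$ so large that only relevant vertices can be optimal in the windows used below. By Lemma~\ref{lem:normal}(a), at most two vertices are relevant at any~$\lambda$. If there is only one, every window has value~$0$. If there are two, let~$g$ be their difference, oriented such that~$\mu=h^\top g>0$, and put~$\theta=Kw(\lambda)^\top\hat g$. The choice in the copy~$y^\pm$ is governed by the sign of~$\theta+r^\top\hat g\pm\rho$. Hence the value of the window always lies in~$[0,\mu]$. It equals~$\mu$ if~$|\theta+r^\top\hat g|<\rho$, and it is~$0$ if~$|\theta+r^\top\hat g|>\rho$.

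  For each clause~$C$ of~$f$, write the indicator that all its $u$-literals are false as a multilinear polynomial~$\sum_I\alpha_{C,I}\prod_{i\in I}u_i$. We have~$\sum_I|\alpha_{C,I}|\le8$. Let~$D$ be eight times the number of clauses. Using a separate window for each term, we define the leader's objective as
  \begin{equation}\label{eq:windows}
    \sum_{C,I}\alpha_{C,I}\,W(r_I,2)+D\,W(0,\rho^*)-(D+1)\,W(0,1)\;.
  \end{equation}
  If an $x$-literal of~$C$ is true, all copies belonging to~$C$ are restricted to one fixed vertex of~$P$, so that their windows vanish.

  Consider a point~$\lambda$ with two relevant vertices. If~$|\theta|\ge\rho^*$, all windows except possibly~$W(0,\rho^*)$ vanish, so~\eqref{eq:windows} is non-negative. If~$1<|\theta|<\rho^*$, the last window vanishes and~\eqref{eq:windows} is at least~$-D\mu+D\mu=0$. If~$|\theta|\le1$, the first sum equals~$\mu\nu$, where~$\nu$ is the number of clauses violated by~$(x,u(g))$. Then~\eqref{eq:windows} is at least~$\mu(\nu-1)$, with equality for~$\theta=0$. A negative value thus implies that~$f(x,\cdot)$ is satisfiable. Conversely, a satisfying assignment equals~$u(g)$ for some~$g\in G$, and at~$\lambda_g$ we have~$\theta=0$ and the value~$-\mu<0$. None of this depends on how ties are broken.
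\end{proof}

\section{Conclusion}

For product-closed classes of combinatorial followers and a fixed number of scenarios, the cost of passing to the convex hull is determined by the parametric complexity of the follower. Under the hypotheses (H) and (H$'$), the adversary's problem remains tractable, and the robust problem remains in NP, exactly when the number of pieces is polynomially bounded. The jump to $\sigp2$-hardness found in~\cite{bhh} occurs, under non-uniform reductions, exactly when this number is exponential. In this way, every superpolynomial lower bound on~$\sigma_k$ for such a class becomes a conditional lower bound for arbitrary algorithms.

Our results leave several cases undecided. For linear followers, we have only treated two scenarios, and we do not determine tractability when~$\sigma_2$ is superpolynomial but at most~$L^{O(\log L)}$. We also do not know whether a product-closed class of combinatorial followers can fall into different cases of Theorem~\ref{thm:trichotomy} for different values of~$k$. Finally, our reductions rely on all copies of the follower seeing the same parameter. They do not apply to independent intervals, for which a classification would need different methods.

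\end{document}
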